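# Strict Constraint Qualifications and the Topology of Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strict constraint qualification turns a sequential optimality condition into the KKT conditions. The weakest ones associated with five common sequential conditions are the Cone Continuity Property and AGP-, LAGP-, CAKKT- and SAKKT-regularity. We ask what they imply about the topology of the feasible set. For continuously differentiable constraints, if one of the five holds at each feasible point, then the feasible set is a neighborhood retract and has everywhere the local homology of its linearized cone. If one of the first four holds at each feasible point, then every component is a homology manifold with boundary. If, in addition, the constraints are analytic, then the components of dimension at most four are topological manifolds with boundary. This bound is sharp: in every dimension from five on there is a polynomial counterexample that satisfies the Cone Continuity Property everywhere. Abadie's condition, even at all feasible points, implies none of these conclusions.

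**Key words:** Strict constraint qualifications, Sequential optimality conditions, Feasible sets, Neighborhood retracts, Homology manifolds, KKT conditions.

## 1 Introduction

We study feasible sets of the form

$$\Omega=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\},\tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$.

Convergence theorems for optimization algorithms often have two steps. A feasible limit point is shown to satisfy a sequential optimality condition, and a *strict constraint qualification* then yields KKT. Andreani, Martínez, Ramos and Silva [5, 6] identified the weakest hypothesis for the second step in five cases: the Cone Continuity Property (CCP), and AGP-, LAGP-, CAKKT- and SAKKT-regularity. They related these properties to Abadie's condition, which says that the linearized cone $L(x)$ is the tangent cone of $\Omega$ at $x$.

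The tangent cone does not see holes or branches whose size is of higher order. We therefore ask whether strict constraint qualifications force $\Omega$ to resemble $L(x)$ topologically. In particular, must $\Omega$ be a manifold with boundary? We prove the following.

1. If one of the five properties holds at each point of $\Omega$, then $\Omega$ is a Euclidean neighborhood retract, and its local homology at each $x$ is that of $L(x)$ at the origin (Theorems 4.3 and 4.5).
2. If one of the first four holds at each point, then every component of $\Omega$ is a homology manifold with boundary. Its interior is a dense $C^1$ manifold, formed by the points where $L(x)$ is a subspace (Theorem 5.2). SAKKT-regularity does not suffice.
3. If, in addition, $h$ and $g$ are analytic, then every component of dimension at most four is a topological manifold with boundary (Theorem 5.3).
4. The conclusion of item 3 fails in each dimension from five on, even for polynomial constraints that satisfy CCP everywhere (Theorem 5.5).

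As an application, under the hypothesis of item 1, every continuous variational inequality on a compact feasible set with nonzero Euler characteristic has a KKT point (Theorem 6.1).

The closest earlier result is that of Guddat, Jongen and Rückmann [14]: if the Mangasarian–Fromovitz condition (MFCQ) holds everywhere, then $\Omega$ is a topological manifold with boundary. It extends to conditions under which the constraints can be locally rewritten so as to satisfy MFCQ. Among these are the constant rank condition [18] and the constrained CRSC condition of [8], which is described in [2] as the weakest one known with this property. No such rewriting exists in general under CCP (Example 2.1), and an error bound is not available either (Example 6.2). We know of no previous result of the above kind under CCP or the weaker properties of [6].

The paper is organized as follows. Section 2 contains three planar examples, and Section 3 the definitions. In Section 4 we construct retractions and compute local homology. Section 5 treats the manifold question. In Section 6 we prove the existence theorem and compare our hypotheses with other constraint qualifications. Section 7 lists some open questions.

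**Notation.** We write $\mathbb B$ for the closed unit ball, and $\mathbb B(x,a)$ and $\mathbb U(x,a)$ for the closed and open balls with center $x$ and radius $a$. We set $\Omega^\eta=\{y:\operatorname{dist}(y,\Omega)<\eta\}$. Tangent, limiting normal and polar cones are denoted by $T_S(x)$, $N_S(x)$ and $L^\circ$. Homology is singular, with integer coefficients.

## 2 Examples: a cusp, a horn and a comb

The constraint qualifications used here are recalled in Section 3.

**Example 2.1.** (CCP cannot be reduced to MFCQ.) Consider the cusp (compare [4])

$$-x_1\le0,\qquad x_2-x_1^3\le0,\qquad -x_2-x_1^3\le0.$$

All constraint gradients have a nonpositive first component, and $L(0)^\circ=\mathbb R_-\times\mathbb R$. Hence CCP holds at the origin. At the other feasible points the active gradients are linearly independent. The set is two-dimensional while its tangent cone at the origin is a ray, so no description of it satisfies MFCQ there. Nevertheless, it is homeomorphic to a half-plane.

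**Example 2.2.** (SAKKT-regularity allows pinching.) Consider the horn

$$-x_2\le0,\qquad x_2-x_1^2\le0.$$

At each $x\ne0$ at most one constraint is active or violated. Both gradients tend to nonzero vectors of $L(0)^\circ=\{0\}\times\mathbb R$ as $x\to0$. Hence SAKKT-regularity holds everywhere. The origin disconnects this two-dimensional set, so it is not a manifold with boundary.

The points $x^k=(1/k,0)$ with multipliers $\mu_1^k=\mu_2^k=k$ show that CAKKT-regularity fails. Thus the implication from SAKKT-regularity to CAKKT-regularity listed in Theorem 5.1 of the preprint version of [6] does not hold. We do not use it.

**Example 2.3.** (A hypothesis at one point is not enough.) Add to the cusp the smooth constraint $e^{-1/x_2^2}\sin(1/x_2)\le0$. CCP still holds at the origin, for the same reason, but infinitely many components of $\Omega$ accumulate there.

## 3 Definitions and basic results

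For $x^*\in\Omega$, let $J(x^*)$ be the set of active inequality constraints, and let

$$L(x^*)=\{d:\langle\nabla h_i(x^*),d\rangle=0\ \ \forall i,\quad \langle\nabla g_j(x^*),d\rangle\le0\ \ \forall j\in J(x^*)\}.$$

The inclusion $T_\Omega(x^*)\subset L(x^*)$ always holds. Let $K(x)$ be the cone of vectors

$$\sum_i\lambda_i\nabla h_i(x)+\sum_{j\in J(x^*)}\mu_j\nabla g_j(x),\qquad \mu\ge0,$$

so that $K(x^*)=L(x^*)^\circ$. The subset $K_C(x,r)$ is obtained by requiring $\sum|\lambda_ih_i(x)|+\sum|\mu_jg_j(x)|\le r$. The subset $K_S(x)$ is obtained by requiring $\mu_j=0$ whenever $g_j(x)<0$. We also need the polyhedron

$$\Pi(x)=\{z:\langle\nabla h_i(x),z-x\rangle=0\ \ \forall i,\quad\langle\nabla g_j(x),z-x\rangle\le\max\{0,-g_j(x)\}\ \ \forall j\}.$$

Fix a family, possibly empty, of affine constraints of (1.1), and let $Q\supset\Omega$ be the polyhedron that it defines. In [6] the family consists of all the affine constraints.

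Each of the five properties of [5, 6] requires that $\omega\in L(x^*)^\circ$ whenever $x^k\to x^*$, $\omega^k\to\omega$, and the corresponding condition below holds.

- **CCP:** $\omega^k\in K(x^k)$.
- **AGP-regularity:** $\omega^k\in N_{\Pi(x^k)}(x^k+\varepsilon^k)$ with $\varepsilon^k\to0$.
- **LAGP-regularity:** as for AGP-regularity, with $x^k\in Q$.
- **CAKKT-regularity:** $\omega^k\in K_C(x^k,r^k)$ with $r^k\to0$.
- **SAKKT-regularity:** $\omega^k\in K_S(x^k)$.

MFCQ implies CCP, and CCP implies the other four. To treat them together we use two auxiliary properties. Define the $C^1$ function

$$\Phi(x)=\tfrac12\big(\|h(x)\|^2+\|\max\{0,g(x)\}\|^2\big).$$

**Definition 3.1.** The point $x^*\in\Omega$ is *C-regular* if the requirement defining CAKKT-regularity holds for sequences $\{x^k\}\subset Q$. It is *P-regular* if $L(x^*)^\circ$ contains every limit of vectors $\rho_k\nabla\Phi(x^k)+\nu^k$ with

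$$x^k\in Q,\quad x^k\to x^*,\quad \nu^k\in N_Q(x^k),\quad\rho_k\ge0,\quad\rho_k\Phi(x^k)\to0.$$

P-regularity tests only the multipliers produced by a quadratic penalty. Related restrictions on the multipliers appear in [6, Section 6.1] and in [1, 3].

**Proposition 3.1.** *Each of CCP, AGP-regularity, LAGP-regularity and CAKKT-regularity implies C-regularity. Each of C-regularity and SAKKT-regularity implies P-regularity.*

*Proof.* The cases of CCP and CAKKT-regularity are immediate. For AGP- and LAGP-regularity we use a projection argument (compare [7]). Let $x^k\in Q$ and $\omega^k\in K_C(x^k,r^k)$, with $x^k\to x^*$, $r^k\to0$ and $\omega^k\to\omega$. Then $\langle\omega^k,z-x^k\rangle\le r^k$ for all $z\in\Pi(x^k)$. Let $x^k+\varepsilon^k$ be the projection of $x^k+\omega^k$ onto $\Pi(x^k)$, so that

$$\omega^k-\varepsilon^k\in N_{\Pi(x^k)}(x^k+\varepsilon^k).$$

Since $x^k\in\Pi(x^k)$, we have $\|\varepsilon^k\|^2\le\langle\omega^k,\varepsilon^k\rangle\le r^k$. Either hypothesis now gives $\omega\in L(x^*)^\circ$.

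For the second statement, take $x\in Q$ near $x^*$. The cone $N_Q(x)$ is generated by gradients of constraints that vanish at $x$. Hence $\rho\nabla\Phi(x)+N_Q(x)$ is contained both in $K_C(x,2\rho\Phi(x))$ and in $K_S(x)$. □

A set $X\subset\mathbb R^n$ is a *Euclidean neighborhood retract* (ENR) if it is a retract of an open set. A locally compact set $X$ is an ENR if and only if it is locally contractible, that is, each neighborhood of a point contains a smaller neighborhood that contracts to a point inside the first [13, IV.8].

An ENR $X$ is a *homology $\ell$-manifold with boundary* if, for each $x\in X$, the local homology $H_*(X,X\setminus\{x\})$ is either that of $\mathbb R^\ell$ or zero. The points of the second kind form the boundary (compare [21]).

We will often use the following consequence of compactness: in a bounded set, the points where $\Phi$ is sufficiently small are uniformly close to $\Omega$.

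## 4 Local topology under strict constraint qualifications

### 4.1 Translations that almost preserve feasibility

**Lemma 4.1.** *Let $x^*$ be P-regular, $L=L(x^*)$ and $\varepsilon\in(0,1)$. There is $\varrho>0$ such that, for every $\delta>0$, some continuous map $A:(Q\cap\mathbb B(x^*,\varrho))\times(L\cap\varrho\mathbb B)\to Q$ satisfies*

$$\|A(x,d)-x-d\|\le\varepsilon\|d\|\qquad\text{and}\qquad\Phi(A(x,d))\le2\Phi(x)+\delta.\tag{4.1}$$

*Proof.* We claim that there are $\sigma,C>0$ such that, for all $x\in Q\cap\mathbb B(x^*,\sigma)$ and all unit vectors $u\in L$, some $v\in T_Q(x)$ satisfies

$$\|v-u\|\le\varepsilon/2\qquad\text{and}\qquad\langle\nabla\Phi(x),v\rangle\le C\Phi(x).$$

Otherwise there are $x^k\to x^*$ in $Q$ and unit vectors $u^k\in L$ at distance greater than $\varepsilon/2$ from the polyhedron

$$\{v\in T_Q(x^k):\langle\nabla\Phi(x^k),v\rangle\le k\Phi(x^k)\}.$$

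Let $v^k$ be the projection of $u^k$ onto it, and put $\omega^k=u^k-v^k$. The optimality conditions of the projection give $\rho_k\ge0$ and $\nu^k\in N_Q(x^k)$ with

$$\omega^k=\rho_k\nabla\Phi(x^k)+\nu^k,\qquad\langle\omega^k,v^k\rangle=k\rho_k\Phi(x^k)\ge0.$$

Expanding $\|\omega^k+v^k\|^2=1$, we find $\|\omega^k\|\le1$ and $\rho_k\Phi(x^k)\le1/(2k)$. So the cluster points of $\{\omega^k\}$ lie in $L^\circ$. This contradicts $\langle\omega^k,u^k\rangle\ge\|\omega^k\|^2>\varepsilon^2/4$, and the claim follows.

Now fix $\delta>0$. The vector $v$ associated with $(x,u)$ satisfies

$$v\in T_Q(x'),\qquad\|v-u'\|\le\varepsilon,\qquad\langle\nabla\Phi(x'),v\rangle\le C(\Phi(x')+\delta)\tag{4.2}$$

for all $(x',u')$ near $(x,u)$ with $x'\in Q$. The first relation holds because $Q$ is polyhedral. These conditions are convex in $v$, so a finite partition of unity gives a Lipschitz field $V(x,u)$ that satisfies them at every pair $(x,u)$ of the claim.

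Put $\varrho=\min\{\sigma/4,(\log2)/C\}$. By Nagumo's theorem [9], the solution of $\dot y=V(y,u)$ starting at $x\in Q\cap\mathbb B(x^*,\varrho)$ stays in $Q\cap\mathbb U(x^*,\sigma)$ up to time $\varrho$. Let $A(x,d)$ be its value at time $\|d\|$ for $u=d/\|d\|$, and let $A(x,0)=x$. The first estimate in (4.1) follows from (4.2), and it also gives continuity at $d=0$. The second is Gronwall's inequality for $\Phi+\delta$. □

We record one more estimate. Suppose that $L(x^*)$ is not a subspace. Then $\langle\nabla g_j(x^*),d\rangle<0$ for some $j\in J(x^*)$ and some unit vector $d\in L(x^*)$. By the mean value theorem there is $c>0$ such that, for sufficiently small $\varepsilon$ and $\varrho$,

$$g_j(y)\le g_j(x)-ct\quad\text{if } x\in\mathbb B(x^*,\varrho),\ \ 0\le t\le\varrho,\ \ \|y-x-td\|\le2\varepsilon t.\tag{4.3}$$

### 4.2 Feasible sets are neighborhood retracts

The maps $A$ need not converge as $\delta\to0$, so they only give homotopies near $\Omega$. The next lemma shows that this is enough.

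Say that $\Omega$ is *approximately contractible* at $x\in\Omega$ if for each $a>0$ there is $b>0$ such that, for every $\eta>0$, the set $\Omega\cap\mathbb B(x,b)$ contracts to a point inside $\Omega^\eta\cap\mathbb U(x,a)$.

**Lemma 4.2.** *If $\Omega$ is approximately contractible at every point of a relatively open set $X\subset\Omega$, then $X$ is an ENR.*

*Proof.* We iterate the classical extension over skeleta. Take a point of $X$. After translating and scaling, it is the origin and $\Omega\cap4\mathbb B\subset X$.

*Step 1. For each $a>0$ there is $b(a)\in(0,a)$ with the following property. For each $\eta>0$ there is $\eta'\in(0,\eta)$ such that every subset of $\Omega^{\eta'}\cap3\mathbb B$ of diameter at most $b(a)$ contracts inside a subset of $\Omega^\eta$ of diameter at most $a$.*

Cover $\Omega\cap4\mathbb B$ by finitely many balls $\mathbb U(x_i,b_i/3)$, where $b_i<a/2$ is given by approximate contractibility at $x_i$ for the radius $a/2$. Put $b(a)=\min b_i/3$.

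Given $\eta$, the compact set $\Omega\cap\mathbb B(x_i,b_i)$ contracts in the open set $\Omega^\eta\cap\mathbb U(x_i,a/2)$. By Tietze's theorem, so does some neighborhood of it. This neighborhood contains $\Omega^{\eta'}\cap\mathbb B(x_i,b_i)$ when $\eta'$ is small. If also $\eta'<\min\{1,b(a)\}$, then each set under consideration lies in some $\mathbb B(x_i,b_i)$. This proves Step 1.

*Step 2. For each $a\in(0,1)$ there is $\beta>0$ with the following property. For every $\eta>0$ and every compact $D\subset\Omega^\beta\cap2\mathbb B$, some continuous map $u:D\to\Omega^\eta$ fixes $D\cap\Omega$ and moves points by at most $a$.*

Put $a_n=a/4$, $a_{j-1}=b(a_j)/2$ for $j=n,\dots,1$, and $\beta=a_0/5$. Given $\eta$, put $\eta_n=\eta$, and let $\eta_{j-1}$ be the number $\eta'$ that Step 1 associates with $(a_j,\eta_j)$.

Triangulate $\mathbb R^n$ with mesh less than $\min\{\beta,\eta_0\}$, and keep the simplices that meet $D$, together with their faces. Let $u$ be the identity on those contained in $\Omega^{\eta_0}$, which include all those that meet $\Omega$. Send each remaining vertex to a nearest point of $\Omega$. Vertices move by less than $2\beta$, so adjacent vertices have images at distance at most $a_0$.

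Suppose that $u$ maps each $(j-1)$-simplex into $\Omega^{\eta_{j-1}}$, with image of diameter at most $a_{j-1}$. The boundary of a $j$-simplex then has an image of diameter at most $2a_{j-1}=b(a_j)$. If $u$ is not yet defined on this simplex, Step 1 extends it, with image in $\Omega^{\eta_j}$ of diameter at most $a_j$. At every stage points move by at most $a_n+3\beta\le a/2$, so the images stay in $3\mathbb B$, as Step 1 requires. This proves Step 2.

*Step 3.* Let $\beta_i$ correspond to $a=2^{-i}$ in Step 2, for $i\ge1$. We may assume that $\beta_i\to0$. Let $D_1$ be a closed ball about the origin of radius less than $\min\{1,\beta_1\}$. Choose successively $u_i:D_i\to\Omega^{\beta_{i+1}}$ as in Step 2, and put $D_{i+1}=u_i(D_i)\subset2\mathbb B$.

The maps $u_i\circ\dots\circ u_1$ converge uniformly to a continuous map $r:D_1\to\Omega$ that fixes $D_1\cap\Omega$. The homotopy $(x,t)\mapsto r(tx)$ shows that $X$ is locally contractible at the origin. □

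**Theorem 4.3.** *If every point of a relatively open set $X\subset\Omega$ is P-regular, then $X$ is an ENR.*

*Proof.* We prove approximate contractibility at each $x^*\in X$ by induction on $q=|J(x^*)|$. By the inductive hypothesis and Lemma 4.2, the relatively open set $X'=\{x\in X:|J(x)|<q\}$ is an ENR. Assume $x^*=0$, write $L=L(0)$, and fix a small $a>0$.

*Case 1: $L$ is a subspace.* This covers $q=0$. Let $\pi$ be the orthogonal projection onto $L$, and apply Lemma 4.1 with $\varepsilon=1/2$. Since $T_\Omega(0)\subset L$, we may assume that $a\le\varrho$ and $\Omega\cap a\mathbb B\cap\ker\pi=\{0\}$.

Put $b=a/5$. For $x\in\Omega\cap b\mathbb B$, define $x_0=x$ and $x_{i+1}=A(x_i,-\pi x_i)$, and join consecutive points by the paths $A(x_i,-t\pi x_i)$, $0\le t\le1$. By (4.1), we have $\|\pi x_i\|\le2^{-i}b$, all the paths stay in $4b\mathbb B$, and $\Phi\le2^N\delta$ on the first $N$ of them.

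Given $\eta$, choose $N$ large and then $\delta$ small. The first $N$ paths then lie in $\Omega^\eta$. Moreover, $\pi x_N$ and $\Phi(x_N)$ are uniformly small, so $\|x_N\|<\eta$ by compactness. The segment from $x_N$ to $0$ completes the contraction.

*Case 2: $L$ is not a subspace.* Take $j,d,c,\varepsilon,\varrho$ for which both (4.3) and Lemma 4.1 hold. Choose $\tau<\min\{\varrho,a/4\}$ so that every $y\in\Omega\cap3\tau\mathbb B$ belongs to $X$ and has $J(y)\subset J(0)$. Put

$$E=\{y\in3\tau\mathbb B:g_j(y)\le-c\tau/2\}.$$

Then $E\cap\Omega$ is a compact subset of $X'$. Let $r$ retract an open set onto $X'$. For some $\theta>0$, the map $r$ is defined on $E\cap\{\Phi\le\theta\}$ and moves its points by less than $\tau$.

Choose $b\le\tau$ so that $g_j\le c\tau/2$ and $\Phi\le\theta/4$ on $b\mathbb B$. For every $\delta\le\theta/2$, (4.1) and (4.3) give

$$A(x,\tau d)\in E\cap\{\Phi\le\theta\}\qquad\text{for all }x\in Q\cap b\mathbb B.$$

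Now move $x\in\Omega\cap b\mathbb B$ in three stages:

1. along $A(x,td)$, for $0\le t\le\tau$;
2. along the segment from $A(x,\tau d)$ to $r(A(x,\tau d))$;
3. along $r(A(sx,\tau d))$, with $s$ decreasing from $1$ to $0$.

The last stage is defined because $Q$ is convex, and it lies in $\Omega$. Given $\eta$, the first two stages lie in $\Omega^\eta$ when $\delta$ is small. The whole contraction takes place in $4\tau\mathbb B$, and $b$ does not depend on $\eta$. □

**Corollary 4.4.** *In the setting of Theorem 4.3, let $x^*\in X$ and $\varepsilon\in(0,1)$. There is $\varrho>0$ such that, for every $\eta>0$, some continuous map $T:(\Omega\cap\mathbb B(x^*,\varrho))\times(L(x^*)\cap\varrho\mathbb B)\to X$ satisfies*

$$T(x,0)=x\qquad\text{and}\qquad\|T(x,d)-x-d\|\le\varepsilon\|d\|+\eta.\tag{4.4}$$

*Proof.* Take $T=r\circ A$, where $r$ retracts an open set onto $X$, choosing first $\varrho$ and then $\delta$ small. □

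### 4.3 The linearized cone determines the local homology

**Theorem 4.5.** *In the setting of Theorem 4.3, let $x^*\in X$ and $L=L(x^*)$. Then*

$$H_*(\Omega,\Omega\setminus\{x^*\})\cong H_*(L,L\setminus\{0\}).$$

*Explicitly, if $L$ is a subspace, the group in degree $\dim L$ is $\mathbb Z$ and the others vanish. If $L$ is not a subspace, all of them vanish.*

*Proof.* Assume $x^*=0$. By excision, each class is represented by a chain $z$ in an arbitrarily small neighborhood of $0$, with $\partial z$ supported at positive distance from $0$.

Suppose that $L$ is not a subspace, and take $j,d,\varepsilon$ as in (4.3). For small $\tau$ and $\eta\le\varepsilon\tau$, the homotopy $T(\cdot,td)$, $0\le t\le\tau$, keeps $\partial z$ away from $0$. It carries $z$ into $\{g_j<0\}$. Hence $[z]=0$.

Suppose now that $L$ is a subspace, with orthogonal projection $\pi$. Take $\varepsilon=1/12$, and reduce $\varrho$ so that $\|x-\pi x\|\le\varepsilon\|x\|$ on $\Omega\cap3\varrho\mathbb B$. Then $\pi$ induces a homomorphism $\pi_*$ between the two local homologies. We use chains supported in $\mathbb U(0,\varrho/2)$, and put $S(d)=T(0,d)$.

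Let $e$ be a relative cycle of $(L,L\setminus\{0\})$. Since $\|\pi S(d)-d\|\le\varepsilon\|d\|+\eta$, the linear homotopy from $\pi S$ to the identity keeps $\partial e$ away from $0$ when $\eta$ is small. So $\pi_*[Se]=[e]$, and $\pi_*$ is surjective.

For injectivity we construct a homotopy from the identity to $S\pi$. For $x\in\Omega\cap\mathbb U(0,\varrho/2)$, put $x_0=x$ and $x_{i+1}=T(x_i,-\pi x_i)$. Then $\|x_{i+1}\|\le2\varepsilon\|x_i\|+\eta$, so $\|x_N\|\le3\eta$ for some $N\ge1$ independent of $x$.

Let $r$ retract an open set onto $X$. Follow the paths $T(x_i,-t\pi x_i)$ for $1\le i<N$, and then the path $r((1-t)x_N)$. This gives a path $\gamma_x$ in $\Omega$ from $x_1$ to $0$. It depends continuously on $x$ and satisfies $\|\gamma_x(t)\|\le4\varepsilon\|x\|+o(1)$, where $o(1)\to0$ uniformly as $\eta\to0$. The two paths

$$t\mapsto T(T(x,-t\pi x),t\pi x)\qquad\text{and}\qquad t\mapsto T(\gamma_x(t),\pi x)$$

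together join $x$ to $S\pi x$. By (4.4), they stay within $\|x\|/2+o(1)$ of $x$.

If $\pi_*[z]=0$, write $\pi z=\partial w+e$, where $w$ and $e$ are chains in $L\cap\mathbb U(0,\varrho/2)$ and $e$ avoids $0$. For small $\eta$, the homotopy keeps $\partial z$ away from $0$, and $Se$ avoids $0$. Therefore $[z]=[S\pi z]=[\partial Sw+Se]=0$. □

## 5 Feasible sets as manifolds

For $X\subset\Omega$, let $X_{\rm int}$ be the set of $x\in X$ such that $L(x)$ is a subspace, and let $X_{\rm bd}=X\setminus X_{\rm int}$.

### 5.1 Homology manifolds

The horn of Example 2.2 is pinched at a point where $L(x)$ is a line. C-regularity excludes this.

**Lemma 5.1.** *If $x^*\in\Omega_{\rm int}$ is C-regular, then near $x^*$ the set $\Omega$ is a $C^1$ submanifold whose tangent space at each point $x$ is $L(x)$.*

*Proof.* Put $L=L(x^*)$, and let $c=(c_a)_{a\in I}$ list the equality constraints and the inequality constraints active at $x^*$. Since $L^\circ=L^\perp$ is a subspace, there is a relation $\sum_a\sigma_a\nabla c_a(x^*)=0$ with $\sigma_a>0$ for every inequality.

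Choose $B\subset I$ whose gradients form a basis of $L^\perp$, beginning with a maximal independent family among the constraints in $I$ that define $Q$. Near $x^*$, the set $M=\{x:c_b(x)=0,\ b\in B\}$ is a $C^1$ manifold contained in $Q$, and $T_M(x^*)=L$. For $x\in M$ and $a\notin B$, write

$$\nabla c_a(x)=\sum_{b\in B}\alpha_{ab}(x)\nabla c_b(x)+w_a(x),\qquad w_a(x)\in T_M(x).$$

The coefficients $\alpha_{ab}$ are continuous, and $w_a$ is the gradient of $c_a|_M$.

Fix a small $\kappa>0$. Let $\xi\in\mathbb R^{I\setminus B}$ be zero or $\kappa$ times a coordinate vector. Define the multipliers

$$\nu_a=\sigma_a+\xi_a\ \ (a\notin B),\qquad\nu_b=-\sum_{a\notin B}\nu_a\alpha_{ab}(x)\ \ (b\in B).$$

For $\xi=0$ and $x=x^*$ they equal $\sigma$. Hence, for $x\in M$ near $x^*$, they are bounded and are positive on the inequalities. Consequently, for a constant $C_0$,

$$w^\xi(x):=\sum_{a\in I}\nu_a\nabla c_a(x)=\sum_{a\notin B}\nu_aw_a(x)\in T_M(x)\cap K_C(x,C_0\|c(x)\|).$$

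Suppose that $\|w^\xi(x^k)\|>k\|c(x^k)\|$ for some sequence $x^k\to x^*$ in $M$. After normalizing, C-regularity gives a unit vector in $L\cap L^\circ$, which is impossible. So $\|w^\xi\|=O(\|c\|)$ on $M$ near $x^*$. Subtracting $w^0$, we obtain $\|w_a\|=O(\|c\|)$ for every $a\notin B$.

Gronwall's inequality along paths in $M$ starting at $x^*$ now gives $c=0$ on $M$ near $x^*$. Thus $M\subset\Omega$ locally.

Conversely, suppose that $x^k\in\Omega\setminus M$ and $x^k\to x^*$. Let $y^k$ be a nearest point of $M$ to $x^k$. A cluster point $u$ of $(x^k-y^k)/\|x^k-y^k\|$ is a unit vector in $L^\perp$. Since $c(y^k)=0$ and $x^k$ is feasible, the mean value theorem gives $u\in L$, a contradiction.

Finally, let $x\in M$ be near $x^*$. The relation $w^0(x)=0$ has positive coefficients on the inequalities, so $L(x)=\ker Dc(x)=T_M(x)$. □

**Theorem 5.2.** *Let $X$ be a nonempty, connected, relatively open subset of $\Omega$ whose points are all C-regular. Then:*

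1. *every compact $D\subset X$ admits continuous maps into $X_{\rm int}$ that move points arbitrarily little;*
2. *$X_{\rm int}$ is open and dense in $X$, and is a connected $C^1$ manifold of some dimension $\ell$;*
3. *$X$ is a homology $\ell$-manifold with boundary $X_{\rm bd}$.*

*Proof.* By Lemma 5.1, $X_{\rm int}$ is open in $X$. Hence the sets $Z_q=\{x\in X_{\rm bd}:|J(x)|\ge q\}$ are closed in $X$. We have $Z_1=X_{\rm bd}$ and $Z_{p+1}=\emptyset$. For item 1 it therefore suffices to move a compact set $D\subset X\setminus Z_{q+1}$ off $Z_q$ by an arbitrarily small amount.

Let $z\in D\cap Z_q$, so that $|J(z)|=q$. Take $j,d,\varepsilon,\varrho$ as in (4.3) and Corollary 4.4 at $z$. Reduce $\varrho$ so that $J(x)\subset J(z)$ on $\Omega\cap\mathbb B(z,2\varrho)$. Then $g_j=0$ on $Z_q\cap\mathbb B(z,2\varrho)$.

Let $\varphi$ be a continuous function with values in $[0,1]$, equal to $1$ on $\mathbb B(z,\varrho/2)$ and supported in $\mathbb U(z,\varrho)$. For small $\tau$ and $\eta\le\varepsilon\tau$, consider

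$$x\mapsto T(x,\tau\varphi(x)d),\tag{5.1}$$

extended by the identity to $X$. This map moves points by at most $3\tau$. By (4.3), it sends $X\cap\mathbb B(z,\varrho/2)$ into $X\setminus Z_q$.

Cover $D\cap Z_q$ by finitely many of the balls $\mathbb U(z_i,\varrho_i/4)$, $i\ge1$. Let $D_i=D\cap\mathbb B(z_i,\varrho_i/4)$, and let $D_0$ be the part of $D$ outside the open balls. Apply the corresponding maps (5.1) in succession, with total displacement less than $\min\varrho_i/4$. Choose the $i$-th displacement so small that the compact images of $D_0,\dots,D_{i-1}$ stay off $Z_q$. Since the $i$-th map moves the image of $D_i$ off $Z_q$, item 1 follows.

Item 1 implies that $X_{\rm int}$ is dense. By Theorem 4.3, $X$ is path connected. A path between two points of $X_{\rm int}$ can be moved slightly into $X_{\rm int}$, and its endpoints can be joined to the original ones by Lemma 5.1. So $X_{\rm int}$ is connected and its dimension is constant, which proves item 2. Item 3 follows from item 2 and Theorems 4.3 and 4.5. □

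We call $\ell$ the dimension of $X$.

### 5.2 Dimension at most four

**Theorem 5.3.** *In the setting of Theorem 5.2, suppose that $h$ and $g$ are real analytic and that $\ell\le4$. Then $X$ is a topological manifold with boundary $X_{\rm bd}$.*

*Proof.* Closed semianalytic sets admit locally finite triangulations [16], and so do their open subsets. Triangulate $X$. If $x$ is interior to an $s$-simplex with link $\Lambda$, then

$$H_*(X,X\setminus\{x\})\cong\widetilde H_{*-s-1}(\Lambda).$$

By Theorem 5.2, all maximal simplices have dimension $\ell$, and $\Lambda$ has the homology of a point or of the sphere $S^i$, where $i=\ell-s-1\le3$.

We show by induction on $i$ that $\Lambda$ is a piecewise linear ball or sphere. This is clear for $i=0$. For $i\ge1$, the vertex links of $\Lambda$ are links of $(s+1)$-simplices of $X$. Hence $\Lambda$ is a compact $i$-manifold, possibly with boundary. The classification of curves and surfaces settles $i\le2$.

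If $i=3$, then $\ell=4$ and $\Lambda$ is the link of a vertex $x$. It is homotopy equivalent to the punctured open star of $x$. A loop in the punctured star bounds a singular disk in the star. This disk can be moved off $x$ by an arbitrarily small amount: by general position if $x\in X_{\rm int}$, and by item 1 of Theorem 5.2 if $x\in X_{\rm bd}$. A sufficiently small move does not change the homotopy class of the loop. So $\Lambda$ is simply connected.

If $\Lambda$ is closed, it is a sphere by Perelman's solution of the Poincaré conjecture [22]. Otherwise $\Lambda$ is acyclic, and its boundary is a $2$-sphere by duality. Capping off this boundary gives $S^3$, so $\Lambda$ is a ball. In dimension three these identifications can be taken piecewise linear.

Thus $X$ is a piecewise linear manifold. Its boundary is the set where the local homology vanishes, namely $X_{\rm bd}$. □

### 5.3 A polynomial counterexample in each higher dimension

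We use the following fact. For each $\ell\ge5$ there is a compact contractible smooth $(\ell-1)$-manifold $W$ such that $\partial W$ is connected but not simply connected, and $W\times[-1,1]$, with corners rounded, is diffeomorphic to a ball. For $\ell=5$ this is Mazur's manifold [19]. For $\ell\ge6$ such manifolds are provided by [15], and the product is a ball by the h-cobordism theorem [20].

The passage to polynomials through a symmetric connected sum is an idea of Looijenga [17]. Contractible manifolds were used to construct polynomial singularities by Church and Lamotke [11]. We need a version with no critical points, either in $\mathbb R^\ell$ or at infinity.

**Lemma 5.4.** *For each $\ell\ge5$ there is a homogeneous polynomial $G(s,y)$ on $\mathbb R\times\mathbb R^\ell$, of degree at least three, such that $G(s,0)=0$, $\nabla_yG\ne0$ outside the origin, and*

$$\Sigma=\{y:\|y\|=1,\ G(0,y)=0\}$$

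*is a connected manifold that is not simply connected.*

*Proof.* Call a smooth function $F$ on $\mathbb B\subset\mathbb R^\ell$ *admissible* if it has no critical point and

$$\|y\|=1,\ \ \nabla F(y)=\kappa y\quad\Longrightarrow\quad\kappa F(y)>0.\tag{5.2}$$

Admissibility is an open condition in the $C^1$ topology. It implies that $0$ is a regular value of $F|_{\partial\mathbb B}$.

*Step 1: an odd admissible polynomial.* Attach two copies of $W$ to the unit disk $D\subset\mathbb R^{\ell-1}$ by boundary connected sum, along antipodal boundary disks. Do this symmetrically, so that $-\mathrm{id}$ extends to an involution $\iota$ of the resulting manifold $W'$ that exchanges the copies. The boundary $\partial W'$ is a connected sum of two copies of $\partial W$, so it is not simply connected.

Choose a smooth $\iota$-invariant function $\psi:W'\to[0,1]$ with $\psi^{-1}(1)=\partial W'$ and $d\psi\ne0$ on $\partial W'$. The manifold

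$$Y=\{(z,u)\in W'\times\mathbb R:\psi(z)+u^2\le1\}$$

is $W'\times[-1,1]$ with corners rounded, and it carries the involution $(z,u)\mapsto(\iota z,-u)$. It consists of the ball $D\times[-1,1]$ with two copies of the ball $W\times[-1,1]$ attached along antipodal boundary disks. Absorb one copy by a diffeomorphism that is the identity outside a neighborhood of that copy, and absorb the other symmetrically. This identifies $Y$ with $\mathbb B$, and the involution with $-\mathrm{id}$.

The function $u$ is odd and has no critical point. If $du=\kappa(d\psi+2u\,du)$ at a boundary point, then $2\kappa u=1$. Thus $u$ becomes an odd admissible function on $\mathbb B$, whose zero set in $\partial\mathbb B$ is $\partial W'$. Approximate it in $C^1$ by a polynomial and take the odd part. We obtain an odd admissible polynomial $F$ whose zero set in $\partial\mathbb B$ is diffeomorphic to $\partial W'$.

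*Step 2: control at infinity.* Let $e$ be the degree of $F$, and let $F_i$ be its homogeneous components. Since $F$ is odd,

$$\widehat F(y)=\sum_i\|y\|^{e-i}F_i(y)$$

is a homogeneous polynomial. It equals $F$ on $\partial\mathbb B$. By (5.2) and Euler's identity, $\nabla\widehat F\ne0$ outside the origin. We claim that

$$H(y)=F(y)+\|y\|^{2b}\widehat F(y)$$

has no critical point when the integer $b\ge1$ is large.

Near each $y_0\in\partial\mathbb B$ there is a continuous vector field $\xi$ with

$$\langle\nabla F,\xi\rangle>0,\qquad\langle\nabla\widehat F,\xi\rangle>0,\qquad\widehat F\,\langle y,\xi\rangle\ge0.$$

Indeed, if $\nabla F(y_0)$ is not radial, let $\xi(y)$ be its projection onto $y^\perp$. If $\nabla F(y_0)=\kappa y_0$, let $\xi(y)=\kappa y$ and use (5.2). These inequalities give $\langle\nabla H,\xi\rangle>0$ for every $b$. Hence $H$ has no critical point in a shell $1-\theta\le\|y\|\le1+\theta$ that is independent of $b$.

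For $\|y\|\le1-\theta$, we have $\nabla H\to\nabla F$ uniformly as $b\to\infty$. For $\|y\|\ge1+\theta$, Euler's identity gives

$$\big\langle\nabla(\|y\|^{2b}\widehat F),\nabla\widehat F\big\rangle\ge\|y\|^{2b}\|\nabla\widehat F\|^2.$$

So, in this region, the gradient of the second term of $H$ has norm at least $c(1+\theta)^{2b}\|y\|^{e-1}$, while $\|\nabla F\|\le C\|y\|^{e-1}$. The constants $c,C>0$ do not depend on $b$. This proves the claim.

Finally, let $G(s,y)=s^{e+2b}H(y/s)$ be the homogenization of $H$. For $s\ne0$, the claim gives $\nabla_yG\ne0$. For $s=0$ we have $G(0,y)=\|y\|^{2b}\widehat F(y)$, whose gradient is nonzero for $y\ne0$ by the last displayed inequality. Also $H(0)=0$, and $\Sigma$ is diffeomorphic to $\partial W'$. □

**Theorem 5.5.** *For each $\ell\ge5$ there are polynomial constraints in $\mathbb R^{\ell+1}$ such that CCP holds at the origin, MFCQ holds at all other feasible points, and $\Omega$ is connected and of dimension $\ell$, but no neighborhood of the origin in $\Omega$ is a topological manifold with boundary.*

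*Proof.* Take $G$ from Lemma 5.4. The field

$$w=-\frac{\partial_sG}{\|\nabla_yG\|^2}\,\nabla_yG$$

is smooth outside the origin and homogeneous of degree zero. So $\|w\|_\infty\le R-1$ for some $R\ge1$. Consider, in the variables $(t,y)$, the constraints

$$G(t^3,y)=0,\qquad-t\le0,\qquad\pm y_i-Rt^3\le0\quad(i=1,\dots,\ell).\tag{5.3}$$

*The constraint qualifications hold.* Put $v(t,y)=(1,3t^2w(t^3,y))$ and $v(0)=(1,0)$. This field is continuous. Along $v$, the equality constraint has derivative zero, the constraint $-t$ has derivative $-1$, and the remaining constraints have derivatives at most $-3t^2$.

Hence $\langle\omega,v(x)\rangle\le0$ for all $x$ and all $\omega\in K(x)$. Every limit of such vectors as $x\to0$ therefore lies in $\mathbb R_-\times\mathbb R^\ell=L(0)^\circ$. This is CCP at the origin. At any other feasible point we have $t>0$, the equality constraint has a nonzero gradient, and $v$ verifies MFCQ.

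*The set is not a manifold.* The homeomorphism given by $s=t^3$ transforms $\Omega$ into the cone $\{G=0,\ \|y\|_\infty\le Rs\}$. This cone is connected, and it has dimension $\ell$ near $(1,0)$. The set $\Omega_{\rm bd}$ consists of the points where some inequality is active, so it becomes the cone

$$\Gamma=\{G=0,\ \|y\|_\infty=Rs\}.$$

The flow of $(1,w)$ preserves $G$ and decreases $\|y\|_\infty-Rs$ at a rate of at least one. A trajectory starting in $\{G=0,\ s=0,\ y\ne0\}$ thus meets $\Gamma\setminus\{0\}$ exactly once, at a time that depends continuously on the starting point. Conversely, the backward trajectory from a point of $\Gamma$ with $s=s_0>0$ satisfies $\|y\|_\infty\ge s_0$ until it reaches $s=0$. Therefore

$$\Gamma\setminus\{0\}\cong\{y\ne0:G(0,y)=0\}\cong\Sigma\times\mathbb R.$$

Suppose that $\Omega$ is a manifold with boundary near the origin. By Theorem 5.2 its boundary is $\Omega_{\rm bd}$, so $\Gamma$ is an $(\ell-1)$-manifold near its vertex. The inclusion of a small punctured conical neighborhood of the vertex into $\Gamma\setminus\{0\}$ is a homotopy equivalence. But it factors through a copy of $\mathbb R^{\ell-1}\setminus\{0\}$, which is simply connected. This contradicts $\pi_1(\Sigma)\ne1$. □

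## 6 Relations with other constraint qualifications

### 6.1 Existence of KKT points and Abadie's condition

Given $F:\Omega\to\mathbb R^n$, a KKT point of the associated variational inequality is a point $x\in\Omega$ with $-F(x)\in L(x)^\circ$. If $\Omega$ is nonempty and compact and $F$ is a gradient, Abadie's condition guarantees that one exists. For general $F$ the question is topological. The next theorem is in the spirit of the equilibrium theorems of [10, 12], with a constraint qualification as its regularity hypothesis.

**Theorem 6.1.** *Suppose that $\Omega$ is compact, that all its points are P-regular, and that its Euler characteristic is nonzero. Then every continuous $F:\Omega\to\mathbb R^n$ has a KKT point.*

*Proof.* Suppose not. For each $z\in\Omega$ there are a unit vector $d\in L(z)$ and $c>0$ such that $\langle F,d\rangle\le-2c$ near $z$. Apply Corollary 4.4 at $z$, with $\varepsilon\max\|F\|\le c$ and with $\varrho$ so small that the preceding inequality holds on $\Omega\cap\mathbb B(z,\varrho)$.

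Cover $\Omega$ by finitely many balls $\mathbb U(z_i,\varrho_i/2)$, and form the corresponding maps $\Psi_i:\Omega\to\Omega$ as in (5.1), with $\eta=\tau^2$. Each is homotopic to the identity, moves points by $O(\tau)$, and satisfies

$$\langle F(x),\Psi_i(x)-x\rangle\le-\tau c_i\varphi_i(x)+O(\tau^2).$$

Let $\Psi$ be their composition. By uniform continuity of $F$ and the $\varphi_i$, for small $\tau$ we have

$$\langle F(x),\Psi(x)-x\rangle\le-\tau\sum_ic_i\varphi_i(x)+o(\tau)<0\qquad\text{for all }x\in\Omega.$$

Thus $\Psi$ is homotopic to the identity and has no fixed point. Since $\Omega$ is a compact ENR, the Lefschetz fixed point theorem [13, VII.6] gives $\chi(\Omega)=0$, a contradiction. □

Abadie's condition is derived in [6] from the inclusion $N_\Omega(x)\subset L(x)^\circ$. Even this stronger property, imposed at all feasible points, yields none of our conclusions.

**Example 6.1.** (Abadie's condition does not control the topology.) For smooth functions $c$ and $\psi\ge0$ on $\mathbb R^2$, consider

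$$c\,(c-\psi)=0,\qquad c-2\psi\le0,\qquad-c-\psi\le0.$$

The feasible set is $\{c=0\}\cup\{c=\psi\}$. In both choices below these are two regular curves, tangent wherever they meet. At those points $L(x)$ is the common tangent line. Elsewhere only the equality is active, and its gradient is nonzero. Hence $T_\Omega(x)=L(x)$ and $N_\Omega(x)=L(x)^\circ$ for all $x\in\Omega$.

For $c=x_2$ and $\psi=e^{-1/x_1^2}\sin^2(1/x_1)$, loops accumulate at the origin, and $\Omega$ is not an ENR.

For $c=x_1^2+x_2^2-1$ and $\psi=x_2^2/2$, the set is the union of a circle and an ellipse, tangent at $(\pm1,0)$. The first local homology group at these points is $\mathbb Z^3$, so $\Omega$ is not a homology manifold. Moreover, $\chi(\Omega)=-2$, but $F(x)=(-x_2,x_1)$ is nowhere normal to either curve and so has no KKT point.

By Theorems 4.3 and 4.5, neither set has any $C^1$ description that is P-regular at all its points.

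### 6.2 Quasinormality and error bounds

Quasinormality (see [6, Section 6.2]) implies P-regularity with $Q=\mathbb R^n$, by the argument used in [1]. Indeed, if the multipliers $\rho_k(h(x^k),\max\{0,g(x^k)\})$ were unbounded, a normalized limit would violate quasinormality. So Theorems 4.3, 4.5 and 6.1 also hold under quasinormality. Theorem 5.2 does not: the horn of Example 2.2 is even pseudonormal, since the sum of its two constraints is nonpositive.

Finally, our hypotheses do not provide a Lipschitz error bound.

**Example 6.2.** (CCP at all points does not imply an error bound.) The constraints

$$x_1^4x_2+x_2^3\le0,\qquad x_2-x_1^2\le0$$

define the half-plane $x_2\le0$. Since $|4x_1^3x_2|\le2|x_1|(x_1^4+3x_2^2)$, the directions of all nonzero constraint gradients tend to $(0,1)$ at the origin. Hence CCP holds there, and MFCQ holds elsewhere. However, the point $(t,t^2)$ is at distance $t^2$ from $\Omega$, while its constraint violation is $2t^6$.

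## 7 Final remarks

The properties of [5, 6] were defined by what they guarantee about the limits of algorithms. When imposed at all feasible points, they also give topological information that Abadie's condition does not. This information separates the properties themselves, because SAKKT-regularity allows pinched sets and the other four do not. It also gives obstructions that depend only on the set, so no change of constraint functions can remove them.

Two questions remain open. First, Theorem 5.3 uses analyticity only to triangulate $\Omega$, and we do not know the largest dimension in which its conclusion holds for all $C^1$ constraints. Second, the smallest example in Theorem 5.5 has six variables and one equality constraint. We have not decided whether a counterexample can have nonempty interior in its ambient space.

## References

[1] Andreani, R., N. S. Fazzio, M. L. Schuverdt, L. D. Secchin. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM Journal on Optimization* 29, pp. 743–766, 2019.

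[2] Andreani, R., G. Haeser, M. da Rosa, T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373, 2026.

[3] Andreani, R., G. Haeser, L. M. Mito, A. Ramos, L. D. Secchin. On the best achievable quality of limit points of augmented Lagrangian schemes, *Numerical Algorithms* 90, pp. 851–877, 2022.

[4] Andreani, R., G. Haeser, M. L. Schuverdt, P. J. S. Silva. Two new weak constraint qualifications and applications, *SIAM Journal on Optimization* 22, pp. 1109–1135, 2012.

[5] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences, *SIAM Journal on Optimization* 26, pp. 96–110, 2016.

[6] Andreani, R., J. M. Martínez, A. Ramos, P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization, *Mathematics of Operations Research* 43, pp. 693–717, 2018. Numbering refers to the preprint of November 12, 2015.

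[7] Andreani, R., J. M. Martínez, B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM Journal on Optimization* 20, pp. 3533–3554, 2010.

[8] Andreani, R., M. da Rosa, L. D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds, *Optimization Online*, 2025, revised 2026.

[9] Aubin, J.-P. *Viability Theory*, Birkhäuser, 1991.

[10] Ben-El-Mechaiekh, H., W. Kryszewski. Equilibria of set-valued maps on nonconvex domains, *Transactions of the American Mathematical Society* 349, pp. 4159–4179, 1997.

[11] Church, P. T., K. Lamotke. Non-trivial polynomial isolated singularities, *Indagationes Mathematicae* 37, pp. 149–154, 1975.

[12] Cornet, B., M.-O. Czarnecki. Existence of generalized equilibria, *Nonlinear Analysis* 44, pp. 555–574, 2001.

[13] Dold, A. *Lectures on Algebraic Topology*, Springer, 1972.

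[14] Guddat, J., H. Th. Jongen, J. Rückmann. On stability and stationary points in nonlinear optimization, *Journal of the Australian Mathematical Society, Series B* 28, pp. 36–56, 1986.

[15] Kervaire, M. A. Smooth homology spheres and their fundamental groups, *Transactions of the American Mathematical Society* 144, pp. 67–72, 1969.

[16] Łojasiewicz, S. Triangulation of semi-analytic sets, *Annali della Scuola Normale Superiore di Pisa* 18, pp. 449–474, 1964.

[17] Looijenga, E. A note on polynomial isolated singularities, *Indagationes Mathematicae* 33, pp. 418–421, 1971.

[18] Lu, S. Implications of the constant rank constraint qualification, *Mathematical Programming* 126, pp. 365–392, 2011.

[19] Mazur, B. A note on some contractible 4-manifolds, *Annals of Mathematics* 73, pp. 221–228, 1961.

[20] Milnor, J. *Lectures on the h-Cobordism Theorem*, Princeton University Press, 1965.

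[21] Mitchell, W. J. R. Defining the boundary of a homology manifold, *Proceedings of the American Mathematical Society* 110, pp. 509–513, 1990.

[22] Morgan, J., G. Tian. *Ricci Flow and the Poincaré Conjecture*, American Mathematical Society, 2007.
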